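# Exact limits of second-order line search for symmetric functions, and the price of not knowing the number of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study deterministic line searches that compare each new point only with the best point so far. The function is symmetric about its minimiser $x^*\in[0,1]$, and $L_N$ is the length of the uncertainty interval after $N$ evaluations. Averages refer to a uniformly distributed $x^*$.

When $N\ge5$ is known, the infimum of the worst-case length is exactly $1/(3\cdot2^{N-4}+2)$, and we also find the optimal value of every quantile. In contrast with the classical Golden-Section theory, no single algorithm stays within a constant factor of the optimum for all $N$, even in the mean. For $1<\gamma\le\infty$, some algorithm has $\|L_N\|_\gamma\le g_N2^{-N}$ for all large $N$ if and only if $\sum g_N^{-\gamma'}<\infty$, where $1/\gamma+1/\gamma'=1$. For the expected length, the condition is $\sum2^{-sg_N}<\infty$ for some $s<3/2$. For $0<\gamma<1$, a bounded $g_N$ is possible. The test for $\gamma>1$ also holds for classes of locally symmetric functions with given constants.

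**Abbreviated title**—Exact limits of second-order line search

**Key words**—line search, Golden Section, Fibonacci, lower bound, Rényi entropy, Kraft inequality

**AMS subject classification**—65K05, 68Q25, 94A17

## 1 Introduction

Let $f$ be uniextremal on $\mathbb R$, that is, strictly decreasing to the left of an unknown point $x^*\in[0,1]$ and strictly increasing to its right. A *second-order* algorithm [5, 9] keeps an uncertainty interval $[A_n,B_n]$ and a test point $E_n$ in it. At iteration $n$ it selects another point $E'_n\in[A_n,B_n]$. Write $U<V$ for the two points.

- If $f(U)<f(V)$, then $U$ *wins* and the next interval is $[A_n,V]$. We call this outcome 0.
- Otherwise $V$ wins and the next interval is $[U,B_n]$. We call this outcome 1.

The winner becomes $E_{n+1}$. Any initial interval $[A_1,B_1]\supseteq[0,1]$ is allowed, and $E'_n$ may be any deterministic function of all previous outcomes. After $N$ evaluations, the interval has length $L_N=B_N-A_N$. It contains $x^*$ for every uniextremal $f$.

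Over all uniextremal functions, the theory has two parts [5]. For known $N$, the minimax length is $1/F_{N+1}$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers. For unknown $N$, the Golden-Section (GS) algorithm gives $L_N=\lambda^{N-1}$ with $\lambda=(\sqrt5-1)/2$, which is asymptotically only 17% longer.

Faster convergence is possible when $f$ is *symmetric*, meaning that it depends only on $|x-x^*|$. Pronzato, Wynn and Zhigljavsky [9] analyse a four-point algorithm, GS4, through the moments, quantiles and maximum of $L_N$. Its expected and worst-case lengths decay with exponents of about $0.613$ and $0.518$, against $0.481$ for GS. No exponent can exceed $\log2$. This value is reached in the ergodic sense in [12] and approached in expectation in [8]. Its attainability in the worst case is posed as a question in [9]. Related algorithms appear in [10, 11]. GS itself remains in use in comparison-based optimisation [6]. Methods that exploit function values, such as [7], belong to a different model.

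These results leave the size of $2^NL_N$ undetermined, and that is where the counterparts of the two classical statements must be sought. We find the counterpart of the Fibonacci numbers:
$$W_N=3\cdot2^{N-4}+2=8,\ 14,\ 26,\ 50,\dots\qquad(N=5,6,7,8,\dots).$$
We then show that GS has no counterpart. Not knowing $N$ costs an unbounded factor, and we characterise the possible factors for every moment of order at least one. To our knowledge these results are new.

The characterisation resembles the Kraft inequalities of unbounded search [1, 3], although here the series runs over stopping times rather than target positions. We take from [9] the expansion of the initial interval and the use of second-order Rényi entropy. Our algorithm for unknown $N$ uses the redundancy of expansions in a base slightly below 2, an idea familiar from $\beta$-encoders [2].

### 1.1 Outline of the paper

Section 2 defines the performance characteristics and the partitions generated by an algorithm. Section 3 treats known $N$. Section 4 proves the lower bounds for unknown $N$. Section 5 gives matching algorithms, first for symmetric and then for locally symmetric functions.

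For symmetric functions, two conclusions stand out:

1. With $N\ge5$ known, the supremum of $\Pr(L_N\le t)$ is $\min\{1,W_Nt\}$ (Theorem 1).
2. With $N$ unknown, the expected length is the critical moment. It loses a factor of order $\log N$ with an explicit sharp constant, while higher moments lose powers of $N$ (Theorem 3 and Corollary 2).

## 2 Performance characteristics and cells

Until the end of Section 4, $f$ is symmetric, so that $L_N$ is a function of $x^*$ alone.

### 2.1 Performance characteristics

Probabilities and expectations refer to $x^*$ uniform on $[0,1]$. Following [9], we consider
$$\|L_N\|_\gamma=(\mathbb EL_N^\gamma)^{1/\gamma},\qquad \|L_N\|_\infty=ML_N=\max_{x^*}L_N,$$
and the quantiles $L_N^{1-\alpha}=\inf\{t:\Pr(L_N\ge t)<\alpha\}$, $0<\alpha<1$. For $1<\gamma\le\infty$, define $\gamma'$ by $1/\gamma+1/\gamma'=1$. In proofs it is convenient to write $\ell_n=L_{n+1}$ for the length after $n$ comparisons.

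### 2.2 Cells

A binary word $w$, of length $|w|$, records a sequence of outcomes. It determines an interval $[A_w,B_w]$ of length $L_w$ and a retained point $E_w$. It also determines the next pair to be compared, which we write as $c_w\pm\rho_w$ with $\rho_w>0$.

The *cell* $J_w$ is the set of $x^*\in[0,1]$ that produce $w$. It is an interval, possibly empty, contained in $[A_w,B_w]$, and
$$J_{w0}=J_w\cap(-\infty,c_w),\qquad J_{w1}=J_w\cap[c_w,\infty).$$

**Lemma 1.** *The following hold for every algorithm.*

*(a) Let $x^*\in J_w$. If $w$ contains a 1, then $x^*\ge(A_w+E_w)/2$. If it contains a 0, then $x^*\le(E_w+B_w)/2$. In particular, $|J_w|\le L_w/2$ when $w$ contains both letters.*

*(b) Let $j\ge0$. On $J_{w01^j}$ we have $B_{w01^j}-x^*\ge\rho_w$. On $J_{w10^j}$ we have $x^*-A_{w10^j}\ge\rho_w$.*

*(c) $|J_{w01}|\le\rho_w+\rho_{w0}$ and $|J_{w10}|\le\rho_w+\rho_{w1}$.*

**Proof.** If $w$ contains a 1, then $A_w$ has been tested, so $f(E_w)\le f(A_w)$. Symmetry gives the first inequality in (a), and the second is analogous.

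Outcome 0 at $w$ means that $x^*<c_w$, and it puts the right end of the interval at $c_w+\rho_w$. Outcomes 1 do not move this end. This and its mirror image prove (b).

Finally, $J_{w01}\subseteq[c_{w0},c_w)$, and the point $E_{w0}$ is at distance $\rho_w$ from $c_w$ and $\rho_{w0}$ from $c_{w0}$. This and its mirror image prove (c). ■

## 3 Finite sample behaviour when $N$ is known

**Theorem 1.** *For symmetric functions, $N\ge5$ and $t>0$,*
$$\sup\Pr(L_N\le t)=\min\{1,W_Nt\},\qquad \inf ML_N=\frac1{W_N},$$
*where the supremum and infimum are over all second-order algorithms.*

**Proof.** *The bound.* Call a word $w$ of length $N-1$ *good* if $L_w\le t$. Group these words in fours by their prefix $v$ of length $N-3$. Let $U<V$ be the points compared at $v$.

The intervals belonging to $v00$, $v01$ and $v11$ contain $[A_v,U]$, $[U,V]$ and $[V,B_v]$ respectively. If all four extensions of $v$ are good, each of these three gaps is therefore at most $t$.

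Suppose $v$ contains both letters. If all four extensions are good, Lemma 1(a) gives $|J_v|\le L_v/2\le3t/2$. Otherwise there are at most three good cells, each of length at most $t/2$. In both cases the good cells in $J_v$ have total length at most $3t/2$.

Now let $v=0^{N-3}$. If all four extensions are good, then
$$|J_v|\le(V+B_v)/2-A_v\le5t/2.$$
Otherwise the good cells have total length at most $t+t/2+t/2$. The word $1^{N-3}$ is treated in the same way. Summing over $v$,
$$\Pr(L_N\le t)\le\tfrac32t\,2^{N-3}+2t=W_Nt.$$
Taking $t=ML_N$ gives $ML_N\ge1/W_N$.

*The construction.* Fix $0<a\le1/W_N$ and $0<\delta<1$. Take $[A_1,B_1]=[0,1]$ and define two *blocks*
$$K_-=[a,\ a+3\cdot2^{N-5}a],\qquad K_+=1-K_-.$$
The set $X=[0,a]\cup K_-\cup K_+\cup[1-a,1]$ has measure $W_Na$. We shall obtain $L_N\le(1+\delta)a$ on $X$.

First compare $a+2^{N-5}a$ with its mirror image about $1/2$, and keep the block containing the winner. The winner is a trisection point of that block.

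Next repeat the following step $N-5$ times. Compare the two trisection points of the block, and keep the closed half of the block that contains the winner. The winner is a trisection point of this half, so each step needs only one evaluation.

The block now has length $3a$. Rescale it to $[0,3]$. At each step, the loser lay outside the new block by at least a third of that block's length. Hence the uncertainty interval contains $[-1,4]$. If $x^*\in X$, then $x^*\in[0,3]$, with two exceptions:

- in the leftmost block, $x^*$ may lie in $[-1,0]$, and the left end of the uncertainty interval is $-1$;
- in the rightmost block, $x^*$ may lie in $[3,4]$, and the right end is $4$.

Compare 1 with 2. Then test 0 if 1 has won, and test 3 if 2 has won. Let $i\in\{0,1,2,3\}$ be the resulting best point. Finally test $i-\delta$ if $i\le1$, and $i+\delta$ if $i\ge2$.

If $i\in\{1,2\}$, the interval before the last test is $[i-1,i+1]$, so the final length is at most $1+\delta$. If $i=0$, the final interval is $[-\delta,1]$ unless $-\delta$ wins. For $x^*\in X$, that can happen only in the leftmost block, and it gives $[-1,0]$. The case $i=3$ is analogous.

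We have used $1+(N-5)+3=N-1$ comparisons. For the first assertion, take $a=\min\{t/(1+\delta),1/W_N\}$. For the second, take $a=1/W_N$, so that $X=[0,1]$. In both cases let $\delta\to0$. ■

**Corollary 1.** *For symmetric functions, $N\ge5$, $0<\alpha<1$ and $0<\gamma\le\infty$,*
$$\inf L_N^{1-\alpha}=\frac{1-\alpha}{W_N},\qquad \frac1{2^{N-2}+1}\le\inf\|L_N\|_\gamma\le\frac1{W_N}.$$

**Proof.** The quantile formula and the upper bound follow from Theorem 1. By Lemma 1(a),
$$\mathbb E(1/L_N)=\sum_{|w|=N-1}|J_w|/L_w\le2^{N-2}+1.$$
Jensen's inequality gives $\|L_N\|_\gamma\ge1/\mathbb E(1/L_N)$. ■

Symmetry thus allows the Fibonacci length to be beaten for every $x^*$ from $N=6$ onwards. A guaranteed length of $10^{-6}$ needs exactly 23 evaluations, whereas Fibonacci search and GS4 both need 30.

| $N$ | $1/F_{N+1}$ | $ML_N$ for GS4, from [9] | $1/W_N$ |
|---|---|---|---|
| 6 | $7.692\cdot10^{-2}$ | $1.835\cdot10^{-1}$ | $7.143\cdot10^{-2}$ |
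| 10 | $1.124\cdot10^{-2}$ | $2.313\cdot10^{-2}$ | $5.155\cdot10^{-3}$ |
| 20 | $9.136\cdot10^{-5}$ | $1.640\cdot10^{-4}$ | $5.086\cdot10^{-6}$ |
| 30 | $7.428\cdot10^{-7}$ | $7.366\cdot10^{-7}$ | $4.967\cdot10^{-9}$ |

Table 1: Worst-case lengths for symmetric functions.

## 4 Lower bounds when $N$ is unknown

Fix one algorithm that runs indefinitely. By Lemma 1(b), a long run of equal outcomes leaves one end of the interval far from $x^*$. The algorithm can make such runs unlikely only by splitting cells unevenly, and the entropy lost in doing so is never recovered. We now quantify this.

### 4.1 Partitions and second-order Rényi entropy

For a real vector $y$ indexed by the words of length $m$, put
$$\|y\|_{(m)}^2=2^{-m}\sum_{|w|=m}y_w^2.$$
Define
$$M_w=2^{|w|}|J_w|,\qquad Z_m=\|M\|_{(m)}^2=2^m\sum_{|w|=m}|J_w|^2.$$
The second-order Rényi entropy of the partition into cells is $m\log2-\log Z_m$.

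We can write $M_{w0}=M_w-h_w$ and $M_{w1}=M_w+h_w$. Therefore $Z_0=1$ and
$$\Delta_j:=Z_j-Z_{j-1}=\|h\|_{(j-1)}^2\ge0.$$
The loss of entropy shortly before time $n$ is measured by
$$\eta_n=\sum_{j=1}^n2^{-(n-j)/2}\Delta_j^{1/2},\qquad \varepsilon_n=\frac{\eta_n^2}{Z_n}+2^{-n}.$$

**Lemma 2.** $\displaystyle\sum_{n\ge1}\varepsilon_n/Z_n\le13$.

**Proof.** Let $c=(1-2^{-1/2})^{-1}$, so that $c^2<12$. The Cauchy–Schwarz inequality gives
$$\eta_n^2\le c\sum_{j\le n}2^{-(n-j)/2}\Delta_j.$$
Since $Z_n$ is nondecreasing,
$$\sum_n\frac{\eta_n^2}{Z_n^2}\le c^2\sum_j\frac{Z_j-Z_{j-1}}{Z_j^2}\le c^2\int_1^\infty\frac{dz}{z^2}<12.$$
The terms $2^{-n}/Z_n$ contribute at most 1. ■

For $2\le k\le n$ and $|w|=n-k$, let $\mu_w$ be the minimum of $M_{wv}$ over the empty suffix $v$ and the eight suffixes
$$01,\quad 10,\quad 01^{k-1},\quad 10^{k-1},\quad 001^{k-2},\quad 010^{k-2},\quad 101^{k-2},\quad 110^{k-2}.\tag{1}$$
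An exponent applies only to the letter before it. For $0<\delta<1$, put
$$K_n=\left\lfloor\log_2\frac{\delta^2}{81\,\varepsilon_n}\right\rfloor.$$
Since $\varepsilon_n\ge2^{-n}$, we have $K_n\le n$.

**Lemma 3.** *If $2\le k\le K_n$, then $\|\mu\|_{(n-k)}^2\ge(1-\delta)^2Z_n$.*

**Proof.** Put $m=n-k$ and fix a suffix $v$ in (1). Then
$$M_{wv}-M_w=\sum_{j=m+1}^{m+|v|}\pm h_{p_j(w)},$$
where $p_j(w)$ is the prefix of $wv$ of length $j-1$. Each map $p_j$ is injective, so
$$2^{-m}\sum_{|w|=m}h_{p_j(w)}^2\le2^{j-1-m}\Delta_j\le2^k\,2^{-(n-j)}\Delta_j.$$
By the triangle inequality, the vector $(M_{wv}-M_w)_w$ has norm at most $2^{k/2}\eta_n$. Since $0\le M_w-\mu_w\le\sum_v|M_{wv}-M_w|$, we obtain
$$\|\mu\|_{(m)}\ge\sqrt{Z_m}-8\cdot2^{k/2}\eta_n.$$
Also,
$$\sqrt{Z_n}-\sqrt{Z_m}\le\sum_{j=m+1}^n\Delta_j^{1/2}\le2^{k/2}\eta_n.$$
It follows that
$$\|\mu\|_{(m)}\ge\sqrt{Z_n}\left(1-9\sqrt{2^k\varepsilon_n}\right)\ge(1-\delta)\sqrt{Z_n}.\qquad■$$

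### 4.2 Summability of the performance characteristics

**Theorem 2.** *For any second-order algorithm applied to symmetric functions, put $u_n=2^n\|\ell_n\|_\gamma$.*

*(a) If $1<\gamma\le\infty$, then $\sum_{n\ge1}u_n^{-\gamma'}$ is bounded by a constant depending only on $\gamma$.*

*(b) If $\gamma=1$, then $\sum_{n\ge1}2^{-su_n}<\infty$ for some $s\in(0,3)$, which may depend on the algorithm.*

**Proof.** Since $L_w\ge|J_w|$, in both cases we have
$$u_n\ge Z_n\ge1.\tag{2}$$

**Case a: $\gamma>1$.** Take $\delta=1/2$ and $k=K_n$, so that $2^{-k}\le648\,\varepsilon_n$. We claim that
$$u_n\ge2^{k/\gamma'}Z_n/32.\tag{3}$$
For $k<2$ this follows from (2). Suppose that $k\ge2$, and let $|w|=m=n-k$.

Since $|J_{w01}|\ge2^{-m-2}\mu_w$, Lemma 1(c) gives
$$\max\{\rho_w,\rho_{w0}\}\ge2^{-m-3}\mu_w.$$
By Lemma 1(b), $\ell_n\ge2^{-m-3}\mu_w$ throughout at least one of the cells $J_{w01^{k-1}}$ and $J_{w001^{k-2}}$. Both have length at least $2^{-n}\mu_w$. Select a subset of the appropriate cell with measure exactly $2^{-n}\mu_w$.

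Let $G$ be the union of these disjoint subsets. As $\mu_w\le M_w$ and $\sum_{|w|=m}M_w=2^m$, we have $|G|\le2^{-k}$. Hölder's inequality and Lemma 3 give
$$2^{-k/\gamma'}\|\ell_n\|_\gamma\ge\int_G\ell_n\ge2^{-n-3}\|\mu\|_{(m)}^2\ge2^{-n-5}Z_n.$$
This proves (3). Hence $u_n^{-\gamma'}\le648\cdot32^{\gamma'}\varepsilon_n/Z_n$, and Lemma 2 applies.

**Case b: $\gamma=1$.** Here the contributions of all run lengths must be added. For $0\le m<n$, define
$$T_m=\sum_{|w|=m}\rho_w\left(|J_{w01^{n-m-1}}|+|J_{w10^{n-m-1}}|\right).$$
A word of length $n$ has at most one representation as $w01^j$ and at most one as $w10^j$. Split $\ell_n$ into the distances from $x^*$ to the two ends of the interval. Lemma 1(b) then gives
$$\mathbb E\ell_n\ge\sum_{m=0}^{n-1}T_m.$$

For $m\le n-2$, the choice of the suffixes (1) and Lemma 1(c) give
$$\begin{aligned}
2T_m+T_{m+1}&\ge2^{1-n}\sum_{|w|=m}\mu_w(2\rho_w+\rho_{w0}+\rho_{w1})\\
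&\ge2^{1-n}\sum_{|w|=m}\mu_w\left(|J_{w01}|+|J_{w10}|\right)\\
&\ge2^{-n}\|\mu\|_{(m)}^2.
\end{aligned}$$
Sum over $m=n-k$ with $2\le k\le K_n$. Each $T_m$ is counted at most three times. With $y_n=\max\{K_n-1,0\}$, Lemma 3 yields
$$3u_n\ge(1-\delta)^2Z_ny_n,\qquad\text{where}\quad 2^{-y_n}\le324\,\varepsilon_n/\delta^2.\tag{4}$$

If $Z_n=1$ for all $n$, then $\varepsilon_n=2^{-n}$. By (4), $u_n$ grows at least linearly, and any $s>0$ works.

Otherwise $\lim Z_n\in(1,\infty]$. Choose $\delta$ and $s_0\in(0,3)$ so that $s_0(1-\delta)^2Z_n\ge3$ for all large $n$. Then $s_0u_n\ge y_n$ for these $n$. For $s_0<s<3$, (2) and (4) give
$$2^{-su_n}\le2^{-(s-s_0)Z_n}\,2^{-y_n}=O(\varepsilon_n/Z_n).$$
Lemma 2 completes the proof. ■

## 5 Algorithms attaining the bounds

### 5.1 An algorithm with prescribed steps

Choose ratios $r_i\in[1/2,\lambda]$ for $i\ge0$. Set $\tau_0=2/3$ and $\tau_{i+1}=r_i\tau_i$.

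**Step (i).** Take $E_1=(1-\tau_1)/2$, $E'_1=(1+\tau_1)/2$ and $[A_1,B_1]=[E_1-\tau_0,\ E'_1+\tau_0]$.

**Step (ii).** After comparison $n$, let $\sigma_n\in\{-1,1\}$ be the direction from the loser to the winner $E_{n+1}$. Take
$$E'_{n+1}=E_{n+1}+\sigma_n\tau_{n+1}.$$

As in classical direct search [4], the outcomes steer a sequence of trial steps, but here all step lengths are fixed beforehand. The choice $r_i\equiv\lambda$ is GS on $[A_1,B_1]$. The choice $r_i\equiv1/2$ repeats the trisection step of Section 3.

We first check that the new point always lies in the current interval. Let $H_n$ be the distance from $E_{n+1}$ to the end of $[A_{n+1},B_{n+1}]$ in direction $\sigma_n$. The other end is the latest loser, so $\ell_n=H_n+\tau_n$. We have $H_1=\tau_0$ and, for $n\ge2$,
$$H_n=\begin{cases}H_{n-1}-\tau_n&\text{if }\sigma_n=\sigma_{n-1},\\ \tau_{n-1}&\text{otherwise.}\end{cases}\tag{5}$$
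Since $\sum_{i\ge2}\lambda^i=1$, we have $\tau_{n-1}\ge\sum_{i>n}\tau_i$. By induction, $H_n\ge\sum_{i>n}\tau_i>\tau_{n+1}$. The rule is therefore a second-order algorithm, whatever the outcomes.

To treat symmetric and non-symmetric functions together, we say that a class of functions has *tolerance* $b\in[1/2,1]$ at spacing $\tau$ if the following holds. Whenever two points at distance $\tau$ are compared, the signed distance from the winner to $x^*$, measured towards the loser, is at most $b\tau$. Symmetric functions have tolerance $1/2$.

Let $j_n$ be the length of the final run of equal outcomes among the first $n$.

**Lemma 4.** *Let $b_i\in[1/2,1]$ for $i\ge0$. Suppose that a class has tolerance $b_i$ at spacing $\tau_i$, that $P=\prod_{i\ge0}2r_i$ is finite, and that*
$$b_{i-1}\le r_{i-1}(b_i+r_i)\qquad(i\ge1).\tag{6}$$
*Then the following hold for the functions of the class.*

*(a) $2^n\ell_n\le P(2^{j_n}+4)/3\le P\,2^{j_n}$.*

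*(b) For $1\le j<n$, the minimisers of all functions giving $j_n=j$ lie in a set of measure at most $QP2^{-j}$, where $Q=2\max\{b_{n-1},b_n\}\le2$.*

*(c) If $2\le k\le n$ and*
$$r_{n-k}\ge b_{n-k}+2^{2-k},\tag{7}$$
*then $j_n<k$.*

**Proof.** Put $m=n-j_n$. From (5) and $r_i\ge1/2$,
$$H_n=\tau_m-\sum_{i=m+2}^n\tau_i\le\tau_m\left(\tfrac12+2^{-j_n}\right)\le\tfrac12\tau_m+\tau_n.$$
Since $\tau_i\le\frac23P2^{-i}$, this proves (a).

Let $z_n=\sigma_n(x^*-E_{n+1})$. We claim that
$$-b_n\tau_n\le z_n\le b_{n-1}\tau_{n-1}\qquad(n\ge1).\tag{8}$$
The left inequality is the definition of tolerance. We prove the right one by induction, starting from $z_1\le(1-\tau_1)/2\le1/3\le b_0\tau_0$. If $\sigma_n\ne\sigma_{n-1}$, then $z_n=-z_{n-1}\le b_{n-1}\tau_{n-1}$. If $\sigma_n=\sigma_{n-1}$, then (6) gives
$$z_n=z_{n-1}-\tau_n\le b_{n-2}\tau_{n-2}-\tau_n\le b_{n-1}\tau_{n-1}.$$

By (8), each word of length $n$ confines $x^*$ to an interval of length at most $QP2^{-n}$. For $j<n$, exactly $2^{n-j}$ words have a final run of length $j$. This proves (b).

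Finally, suppose that $j_n\ge k$, and put $q=n-k$. Then $z_n=z_{q+1}-\sum_{i=q+2}^n\tau_i$. Using (8) and $b_n\le1$,
$$b_q\tau_q\ge\sum_{i=q+2}^{n-1}\tau_i\ge r_q\tau_q(1-2^{2-k})>(r_q-2^{2-k})\tau_q.$$
This contradicts (7), which proves (c). ■

Whenever (7) holds, summing over $j<k$ gives
$$2^n\|\ell_n\|_\gamma\le\begin{cases}C_\gamma P^2\,2^{k/\gamma'}&\text{if }1<\gamma\le\infty,\\[2pt] (4P+QP^2k)/3&\text{if }\gamma=1,\\[2pt] C_\gamma P^{1+1/\gamma}&\text{if }0<\gamma<1,\end{cases}\tag{9}$$
where $C_\gamma$ depends only on $\gamma$.

### 5.2 Attainable performances when $f$ is symmetric

Call a positive sequence $(g_N)$ *$\gamma$-attainable* if one second-order algorithm satisfies $\|L_N\|_\gamma\le g_N2^{-N}$ for all sufficiently large $N$. The sequence need not be monotone.

**Theorem 3.** *For symmetric functions, the following hold.*

*(a) For $1<\gamma\le\infty$, $(g_N)$ is $\gamma$-attainable if and only if $\sum_Ng_N^{-\gamma'}<\infty$.*

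*(b) $(g_N)$ is $1$-attainable if and only if $\sum_N2^{-sg_N}<\infty$ for some $s\in(0,3/2)$.*

*(c) For $0<\gamma<1$, some constant sequence is $\gamma$-attainable.*

**Proof.** Necessity in (a) and (b) is Theorem 2, since $2^N\|L_N\|_\gamma=2u_{N-1}$.

For sufficiency, take any integers $k_n$ with $\sum2^{-k_n}<\infty$, and any $0<\zeta\le1/100$. Replace $k_n$ by $\min\{k_n,\lfloor n/2\rfloor\}$. This preserves convergence and can only improve (9). Choose $n_0$ with $\sum_{n\ge n_0}2^{2-k_n}\le\zeta$, and define
$$e_i=\sum_{n\ge n_0:\ n-k_n=i}2^{2-k_n}.\tag{10}$$
Use $b_i=1/2$ and $r_i=1/2+e_i$. Then $r_i<\lambda$, condition (6) holds, $Q=1$, and $P\le\exp(2\zeta)<2$. For every $n\ge n_0$, condition (7) holds with $k=k_n$, and hence so does (9).

For (a), start from $k_n=\lfloor\gamma'\log_2(g_{n+1}/(8C_\gamma))\rfloor$. The hypothesis gives $\sum2^{-k_n}<\infty$, and (9) gives $2^{n+1}\|\ell_n\|_\gamma\le g_{n+1}$.

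For (b), start from $k_n=\lceil sg_{n+1}\rceil$, and take $\zeta$ so small that $\frac23sP^2<1$. Then
$$2^N\mathbb EL_N\le\tfrac23sP^2g_N+O(1).$$
This is at most $g_N$ for large $N$, because $g_N\to\infty$.

For (c), any admissible sequence $(k_n)$ will do. ■

**Corollary 2.** *For symmetric functions, every second-order algorithm satisfies*
$$2^N\mathbb EL_N\to\infty,\qquad \limsup_{N\to\infty}\frac{2^N\mathbb EL_N}{\log_2N}>\frac23,$$
*and, for $1<\gamma\le\infty$,*
$$\limsup_{N\to\infty}\frac{2^N\|L_N\|_\gamma}{(N\log N)^{1/\gamma'}}=\infty.$$
*Conversely, for each $\delta>0$ there is a single algorithm with*
$$\limsup_{N\to\infty}\frac{2^N\mathbb EL_N}{\log_2N}\le\frac23+\delta,\qquad 2^N\|L_N\|_\gamma=O\left((N\log^{1+\delta}N)^{1/\gamma'}\right)\ \text{ for all }1<\gamma\le\infty.$$

**Proof.** For the lower bounds, apply Theorem 3 to $g_N=2^N\|L_N\|_\gamma$. Failure of any of them would make the corresponding series diverge, for every $s<3/2$ in the case $\gamma=1$. For the upper bounds, use (9) and (10) with $k_n=\lceil\log_2(n\log^{1+\delta}n)\rceil$ for $n\ge2$, and with $\zeta$ small. ■

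In particular, this algorithm has $N^{-1}\log ML_N\to-\log2$, which is the exponent asked about in [9, Section 6].

### 5.3 Locally symmetric functions

Fix $C,\beta,\omega>0$ and $D\ge0$. Following [9, Section 4.3], let $\mathcal F$ be the class of uniextremal functions with $x^*\in[0,1]$ such that
$$\left|f(x)-f(x^*)-C|x-x^*|^\beta\right|\le D|x-x^*|^{\beta+\omega}\qquad\text{for }|x-x^*|\le1.\tag{11}$$
Let $\bar L_N(x^*)$ be the largest value of $L_N$ over the members of $\mathcal F$ with minimiser $x^*$. Its moments are understood as upper integrals.

**Theorem 4.** *Allow the algorithm to depend on $C,D,\beta,\omega$. Then parts (a) and (c) of Theorem 3 hold with $\bar L_N$ in place of $L_N$. Some algorithm has $\mathbb E\bar L_N=O(2^{-N}\log N)$, and none has $\mathbb E\bar L_N=o(2^{-N}\log N)$. If the algorithm may also depend on $N$, then $\|\bar L_N\|_\infty=O(2^{-N})$ is possible.*

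**Proof.** The class contains the functions $C|x-x^*|^\beta$, so all the lower bounds carry over.

*Tolerance of $\mathcal F$.* Compare two points at distance $\tau\le1$. It suffices to consider $x^*$ between them, at distance $\theta\tau$ from the winner, with $1/2<\theta<1$. Choose $t_0\in(0,1]$ with $Dt_0^\omega\le C/2$. For $\tau\le t_0$, (11) gives
$$(C-D\tau^\omega)\theta^\beta\le(C+D\tau^\omega)(1-\theta)^\beta.$$
Hence $\theta\le1/2+\kappa\tau^\omega$ for some constant $\kappa$. After increasing $\kappa$, this holds for all $\tau\le1$.

Now apply (11) at distance $t_0\theta\tau$ from $x^*$, on the winner's side. By monotonicity, $f$ is no larger there than at the winner, and so no larger than at the loser. Thus, for all $\tau\le1$,
$$\tfrac12C(t_0\theta)^\beta\le(C+D)(1-\theta)^\beta.$$
It follows that $\theta\le\bar b$ for some constant $\bar b\in[0.6,1)$. Since $\tau_i\le\lambda^i$, any $b_i\in[1/2,1]$ with $b_i\ge\min\{\bar b,\,1/2+\kappa\lambda^{\omega i}\}$ is a tolerance at spacing $\tau_i$.

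*Choice of the steps.* Choose $n_1$ with $\kappa\lambda^{\omega n_1}\le0.1$, and set $b_i=\bar b$ for $i\le n_1$. Let $b_i$ then decrease, by at most $\lambda^2(1-\bar b)$ per index, until it reaches $b_{n_2}=0.6$. For $i>n_2$, set $b_i=1/2+\kappa\lambda^{\omega i}$.

With $e_i$ given by (10) and $n_0>2n_2$, take
$$r_i=\lambda\quad(i\le n_2),\qquad r_i=b_i+e_i\le0.61\quad(i>n_2).$$
For $i\le n_2$, condition (6) reads $b_{i-1}-b_i\le\lambda^2(1-b_i)$, which holds by construction. For $i>n_2$, it follows from $r_{i-1}\ge b_{i-1}$ and $b_i+r_i\ge1$. Condition (7) holds for $n\ge n_0$ with $k=k_n$. Finally,
$$P\le P_*:=(2\lambda)^{n_2+1}\exp\left(\frac{2\kappa}{1-\lambda^\omega}+\frac1{50}\right),$$
and $P_*$ does not depend on $(k_n)$.

Lemma 4 is uniform over the class, so (9) applies to $\bar L_{n+1}$. For $\gamma>1$, take
$$k_n=\left\lfloor\gamma'\log_2\frac{g_{n+1}}{2C_\gamma P_*^2}\right\rfloor.$$
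For $\gamma\le1$, take $k_n=\lceil2\log_2n\rceil$.

If $N>n_2+10$ is known, replace (10) by $e_{N-10}=2^{-7}$ and $e_i=0$ otherwise. Then (7) and (9) hold with $n=N-1$ and $k=9$. ■

## 6 Discussion and conclusions

Table 2 collects the results for symmetric functions.

| Criterion | $N$ known: optimal $2^N\Vert L_N\Vert_\gamma$ | $N$ unknown: attainable bounds $g_N$ |
|---|---|---|
| $0<\gamma<1$ | between $4-o(1)$ and $16/3$ | some constant |
| expected length | between $4-o(1)$ and $16/3$ | $\sum2^{-sg_N}<\infty$ for some $s<3/2$ |
| $1<\gamma<\infty$ | between $4-o(1)$ and $16/3$ | $\sum g_N^{-\gamma/(\gamma-1)}<\infty$ |
| worst case | $2^N/W_N\to16/3$ | $\sum1/g_N<\infty$ |

Table 2: Limits of second-order line search for symmetric functions.

The difference between the two columns comes from the cost of moving an old end of the uncertainty interval close to $x^*$. An algorithm that knows $N$ need pay this cost only once. An algorithm that must be ready to stop at any time pays repeatedly, and Lemma 2 limits the total. The second-order Rényi entropy, proposed in [9] as a measure of expected length, turns out to give the sharp obstruction for every $\gamma\ge1$.

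Two constants remain undetermined. For known $N$, Corollary 1 locates the optimal expected length only within a factor $4/3$. For the class $\mathcal F$, we have found the order $2^{-N}\log N$ of the expected length for unknown $N$, but not its best coefficient. The algorithms of Section 5.3 also use the constants in (11). For a uniextremal function outside the assumed class, their intervals still contain $x^*$, but no convergence is claimed.
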